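# Linear learning is asymptotically minimax among stock-by-stock on-line portfolio selection algorithms

Claude

*Autonomous unpublished manuscript*

**Keywords:** On-line portfolio; Linear learning; Minimax regret; Entropy power; Constant rebalanced portfolio

**Abstract.** Call an on-line portfolio *local* if the weight of each stock is proportional to a score computed from that stock's own past price relatives and the past returns of the portfolio. Memory, computation and precision are unlimited. The exponentiated gradient update, Soft-Bayes and the linear learning algorithm LF(δ) are local. We determine the smallest worst-case regret of a deterministic local algorithm against the best constant rebalanced portfolio, for $N$ stocks, $T$ days and price relatives in $[r,1]$. For fixed $0<r<1$, as $T\to\infty$ and then $N\to\infty$, it is asymptotic to $(1-r)\sqrt{T\ln N/(2r)}$. A tuned LF(δ) attains this value at the left, middle and right points of its coefficient interval. For all $N\ge4$, $0\le r<1$ and $T\ge N^3/(1-r)^2$, it equals $(1-r)\sqrt{TV\ln(\mathrm eN/V)}$ up to absolute constants, where $V=\min\{N,1/r\}$. Regret of order $\sqrt T$ is already unavoidable if one sector, with at least two stocks inside and two outside, is allocated using only its own data and the portfolio returns.

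## 1. Introduction

Portfolio theory in the tradition of Markowitz [1] starts from a probabilistic model of prices. Cover [2] showed that no model is needed to keep up with the best constant rebalanced portfolio (BCRP). His algorithm UP trails the BCRP by only $O(N\ln T)$ in logarithmic wealth, but it has to consider all stocks jointly. The much simpler EG(η) of Helmbold et al. [3] treats the stocks separately: each weight is multiplied by a function of the stock's price relative and the portfolio's return. Zhang et al. [4] observed that this multiplier can be taken anywhere in an interval, which gives the class LF(δ) with regret $O(\sqrt T)$. They did not determine how the different choices compare, and they noted as a weakness that the update uses only the latest day. Both points lead to one question. How much can be gained by choosing the multiplier in the best possible way, with no interval to respect and with the stock's entire record available?

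In this paper we show that, for deterministic algorithms with many stocks and a long horizon, nothing can be gained, not even a constant factor. For price relatives in $[r,1]$ with $0<r<1$, the optimal regret is asymptotic to $(1-r)\sqrt{T\ln N/(2r)}$ as $T\to\infty$ and then $N\to\infty$. All three versions of LF(δ) tested in [4] attain it when δ is tuned. We also find the order of the optimal regret for every $r\in[0,1)$, $N\ge4$ and $T\ge N^3/(1-r)^2$. In an unrestricted market it is $\sqrt{NT}$. The lower bound behind this second result needs only that one half of the market is allocated from its own data and the portfolio returns.

Lower bounds for linear losses do not give these results, because UP exploits the concavity of the logarithm on every sequence. Counting communicated bits does not give them either. The portfolio return is an exact real number, seen by all stocks and influenced by all weights, so it could carry any message. Our markets hide a moving target portfolio behind noise that cancels in the target. They also keep the portfolio return constant except on days for which the investor pays in expected regret.

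Section 2 fixes notation and reviews earlier work. Section 3 defines the algorithms. Section 4 proves the upper and lower bounds. Section 5 compares the constants, and Section 6 concludes.

## 2. Formal notations and literature review

A portfolio is a probability vector on $N\ge2$ stocks. For a set $A$ of stocks, $\mathbf w_A$ is the restriction of $\mathbf w$ to $A$, and $w(A)=\sum_{i\in A}w_i$. On day $t$ the investor selects $\mathbf w^t$ and then observes price relatives
$$\mathbf x^t\in\mathcal X_r=\{\mathbf x\in[r,1]^N:\ \max_i x_i=1\},\qquad 0\le r<1 .$$
The portfolio return is $p^t=\mathbf w^t\cdot\mathbf x^t$. The *regret* of an algorithm is
$$\sup_{\mathbf x^1,\dots,\mathbf x^T\in\mathcal X_r}\ \max_{\mathbf u}\ \sum_{t=1}^T\ln\frac{\mathbf u\cdot\mathbf x^t}{p^t},$$
where $\mathbf u$ ranges over portfolios. Rescaling $\mathbf x^t$ does not change these ratios, so $r=0$ is the unrestricted market. Algorithms are deterministic and Borel measurable, and they may know $N,T,r$. We write
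$$\sigma=\frac{1-r}{2\sqrt r},\qquad V=\min\{N,1/r\},\qquad \Psi(N,T,r)=(1-r)\sqrt{TV\ln(\mathrm eN/V)} .$$

The regret of UP is at most $(N-1)\ln(T+1)$ [5], which is the optimal order for $r=0$ and large $T$ [6]. More efficient algorithms with logarithmic regret [7–9] all use joint information about different stocks. Among the simple updates, EG(η) and LF(δ) have the bound $r^{-1}\sqrt{T\ln N/2}$ [3,4]. For $r=0$, Soft-Bayes [10] and mirror descent with the logarithmic barrier [11] have regret $\sqrt{NT}$ up to logarithmic factors.

The portfolio lower bounds known to us concern either all algorithms [6] or particular ones [10,12]. For prediction with expert advice, Cesa-Bianchi et al. [13] found the sharp constant in the double limit used here. Learning with features split among machines is studied in [14], with off-line lower bounds in [15]. When the losses are split instead and the agents communicate every round, polylogarithmic regret is possible [16]. Our restriction on information resembles the uncoupled dynamics of Hart and Mas-Colell [17].

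Several ideas in the proofs come from elsewhere. Hiding a drift in noise follows Kyle's model of insider trading [18], and the use of a martingale target is related to De Meyer [19]. Lemma 4.3 adapts a standard argument of sequential rate-distortion theory (see [20]). The noise in Theorem 4.4 is a smoothed form of systematic sampling [21], and Theorem 4.5 uses Assouad's method.

We use standard facts of information theory [22], with $H$ denoting differential entropy. In particular, the entropy power inequality states that
$$\mathrm e^{2H(X+Y)/J}\ge \mathrm e^{2H(X)/J}+\mathrm e^{2H(Y)/J}$$
for independent bounded random vectors with densities in $\mathbb R^J$. By convexity of $z\mapsto\ln(\mathrm e^z+c)$, it remains true when $H(X+Y)$ and $H(X)$ are conditioned on a variable $O$, provided $Y$ is independent of $(X,O)$.

## 3. Local on-line portfolio selection algorithms

An algorithm is **local** if
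$$w_i^t\ \propto\ f_i^t(x_i^1,p^1,\dots,x_i^{t-1},p^{t-1})$$
for some nonnegative score functions $f_i^t$ that never vanish simultaneously. Let $R_{\rm loc}(N,T,r)$ be the infimum of the regret over local algorithms.

We also consider a weaker restriction. The *record* of a sector $A\subseteq\{1,\dots,N\}$ before day $t$ is $(\mathbf x_A^1,p^1,\dots,\mathbf x_A^{t-1},p^{t-1})$. The sector is **autonomous** if any two histories with the same record lead to vectors $\mathbf w_A^t$ one of which dominates the other coordinatewise. Outside information may then move money into or out of the sector, but not from one of its stocks to another. Nothing is assumed about the remaining weights.

In a local algorithm every sector is autonomous. The same holds whenever each weight is a function of its own record and of one common multiplier, increasing in that multiplier. This covers mirror descent with the logarithmic barrier.

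For $0\le\lambda\le1$, the algorithm $\mathrm{LF}_\lambda(\delta)$ starts from the uniform portfolio and sets
$$w_i^{t+1}\propto w_i^t\,\mathrm{coe}_i^t,\qquad \mathrm{coe}_i^t=(1-\lambda)\,\mathrm e^{\delta x_i^t/p^t}+\lambda\bigl(1+(\mathrm e^{\delta/p^t}-1)x_i^t\bigr).$$
The values $\lambda=0,\frac12,1$ give the left, middle and right points of the interval in [4], and $\lambda=0$ is EG(δ).

For small $r$ we combine several linear updates by the iProd scheme of Koolen and van Erven [23], with rates and a prior chosen for this problem. The resulting local algorithm MLF(η), $0<\eta\le\frac14$, has the following steps.

- *Initialization.* For $0\le k\le\lceil\log_2V\rceil$, set $\eta_k=\eta2^k/V$ and $W_{ik}^1=2^{-k-1}/N$.
- *Investment.* On day $t$, use $w_i^t\propto\sum_k\eta_kW_{ik}^t$.
- *Update.* Set $W_{ik}^{t+1}=W_{ik}^t(1-\eta_k+\eta_kx_i^t/p^t)$.

## 4. Competitive analysis of local on-line portfolio selection algorithms

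We begin with the upper bounds. The day index is omitted when a single day is considered.

**Theorem 4.1.**

*(i) Let $0<r<1$, $0\le\lambda\le1$, and suppose $\delta=\sigma^{-1}\sqrt{2\ln N/T}\le1$. The regret of $\mathrm{LF}_\lambda(\delta)$ is at most $\sigma\sqrt{2T\ln N}+C_r\ln N$, where $C_r$ depends only on $r$.*

*(ii) For $0\le r<1$ and $T\ge N$, we have $R_{\rm loc}(N,T,r)\le58\,\Psi(N,T,r)$.*

**Proof.** (i) Implied constants depend only on $r$. Fix $\mathbf u$, and put $p'=\mathbf u\cdot\mathbf x$ and $z=p'/p-1$. Let $\mathrm{Var}_{\mathbf w}$ and $\mathrm{Var}_{\mathbf u}$ be the variances of $x_i$ when $i$ is drawn from $\mathbf w$ and from $\mathbf u$. Then
$$\mathrm{Var}_{\mathbf w}\le(1-p)(p-r)\le\sigma^2p^2,$$
and likewise $\mathrm{Var}_{\mathbf u}\le\sigma^2p'^2$. Taylor expansion gives
$$\sum_iu_i\ln \mathrm{coe}_i=\delta(1+z)+\frac{\lambda\delta^2}{2p^2}\bigl(p'(1-p')-\mathrm{Var}_{\mathbf u}\bigr)+O(\delta^3),$$
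$$\ln\sum_iw_i\,\mathrm{coe}_i=\delta+\frac{\delta^2}{2p^2}\bigl((1-\lambda)\mathrm{Var}_{\mathbf w}+\lambda p(1-p)\bigr)+O(\delta^3).$$
So the daily change $\Pi$ of the relative entropy $\sum_iu_i\ln(u_i/w_i)$ satisfies
$$\Pi\le-\delta z+\delta^2\sigma^2/2+O(\delta^2|z|+\delta^3).$$
Since $z\ge\ln(1+z)+r^2z^2/2$, we obtain $\Pi\le-\delta\ln(1+z)+\delta^2\sigma^2/2+O(\delta^3)$. Summation bounds the regret by $\ln N/\delta+\delta\sigma^2T/2+O(\delta^2T)$, which proves (i).

(ii) If $r\ge\frac12$, use EG(δ). Hoeffding's lemma gives $\Pi\le-\delta z+\delta^2(1-r)^2/(8r^2)$, so the best δ has regret at most $(1-r)\sqrt{2T\ln N}\le2\Psi$.

If $r<\frac12$, use MLF(η). The investment rule keeps $\sum_{i,k}W_{ik}^t$ constant, so this sum is at most 1. Fix $\mathbf u$ with $\mathbf u\cdot\mathbf x^t>0$ for all $t$. Let $k(i)$ be the least $k\ge0$ with $2^k\ge Vu_i$, and put $\bar\eta_i=\eta_{k(i)}$. Then
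$$\eta\max\{u_i,1/V\}\le\bar\eta_i\le2\eta\max\{u_i,1/V\}\le\tfrac12 .$$
Let $\iota=2$ if $r<1/N$ and $\iota=0$ otherwise. Put
$$\alpha_i=u_i/\bar\eta_i+\iota,\qquad a_i=\alpha_i\bar\eta_i,\qquad \pi_i=u_ix_i/(\mathbf u\cdot\mathbf x),$$
and discard indices with $\alpha_i=0$. If $\iota=0$, then $\pi_i\le\min\{1,Vu_i\}\le2\eta\alpha_i$. In both cases $z_i=\pi_i/\alpha_i\le\frac12$.

Concavity of the logarithm and $\ln y\ge1-1/y$ give
$$\begin{aligned}\alpha_i\ln\Bigl(1-\bar\eta_i+\bar\eta_i\frac{x_i}p\Bigr)&\ge\alpha_iz_i\ln\frac{\bar\eta_ix_i}{pz_i}+\alpha_i(1-z_i)\ln\frac{1-\bar\eta_i}{1-z_i}\\&\ge\pi_i\ln\frac{\mathbf u\cdot\mathbf x}p+\frac{\iota\pi_i}{\alpha_i}+\pi_i-a_i-\frac{2\pi_i^2}{\alpha_i}-2\bar\eta_ia_i .\end{aligned}$$
If $\iota=2$, then $\iota\pi_i\ge2\pi_i^2$ and $\sum_ia_i\le1+8\eta$. If $\iota=0$, then $\sum_i2\pi_i^2/\alpha_i\le4\eta$ and $\sum_ia_i=1$. In either case the sum over $i$ is at least $\ln(\mathbf u\cdot\mathbf x/p)-20\eta$.

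With $W_i=W^{T+1}_{i,k(i)}$, the regret against $\mathbf u$ is therefore at most
$$20\eta T+\sum_i\alpha_i\ln\bigl(2^{k(i)+1}NW_i\bigr).$$
The logarithm is at most $\ln(2N/V)+VW_i+2Vu_i$. Also $\eta\alpha_i\le\frac32$ and $\sum_i\eta\alpha_i\le\frac32V$. Hence the regret is at most $20\eta T+6V\ln(\mathrm eN/V)/\eta$. Take $\eta=\frac14\sqrt{V\ln(\mathrm eN/V)/T}$, which is at most $\frac14$ because $T\ge N$. □

Both lower bounds use the following scheme. We draw a martingale of *target* portfolios $\mathbf m^1,\mathbf m^2,\dots$ with terminal value $\mathbf u$. The *state* on day $t$ consists of the target path up to day $t$ and the market up to day $t-1$. It determines $\mathbf m$, $\mathbf w$ and the error $\mathbf e=\mathbf m-\mathbf w$. Using the state and fresh randomness, we draw a vector $\mathbf y$. Given the state, $\mathbf u$ is independent of $\mathbf y$ and has mean $\mathbf m$.

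A set $B$ of stocks has constant target mass $b$. Fix $p_0,\tau>0$ and $0<\beta\le b/2$. A day is *calm* if $|w(B)-b|\le\beta$ and $|\mathbf w\cdot\mathbf y|\le\tau$. Otherwise there is an *alarm*. The price relatives are
$$\mathbf x=p_0(\mathbf 1+\mathbf y-s\mathbf 1_B),\qquad s=\begin{cases}\mathbf w\cdot\mathbf y/w(B)&\text{on a calm day,}\\0&\text{otherwise.}\end{cases}\tag{1}$$
On a calm day the portfolio return is exactly $p_0$. It suffices to bound the expected regret against $\mathbf u$ from below, since some realization of the market is at least as bad.

**Lemma 4.2.** *Condition on the state. Suppose that $\mathbf x$ is positive, $\mathbb E\,\mathbf m\cdot\mathbf y=0$ and $|\mathbf u\cdot\mathbf y|+2\tau\le\frac12$. Put $G_0=\mathbb E\,\mathbf e\cdot\mathbf y$ and $Q=\mathbb E\min\{(\mathbf w\cdot\mathbf y)^2,\tau|\mathbf w\cdot\mathbf y|\}$. Then*
$$\mathbb E\ln\frac{\mathbf u\cdot\mathbf x}{\mathbf w\cdot\mathbf x}\ge G_0-\frac{2\beta}b\Bigl(|G_0|+\frac Q\tau\Bigr)-2\,\mathbb E(\mathbf u\cdot\mathbf y)^2-8Q,\tag{2}$$
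$$\mathbb P(\text{alarm})\le\mathbf 1\{\|\mathbf e\|_1>2\beta\}+Q/\tau^2 .\tag{3}$$
*Moreover, if $\mathbf w\cdot\mathbf y=z'+z''$, then*
$$Q\le4\,\mathbb Ez'^2+2\tau\,\mathbb E|z''|.\tag{4}$$

**Proof.** We have $|sb|\le2|\mathbf w\cdot\mathbf y|\le2\tau$ on calm days, so $\mathbb E(sb)^2\le4Q$. Use $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$ in the numerator and $\ln(1+z)\le z$ in the denominator. The logarithm in (2) is then at least
$$(\mathbf u-\mathbf w)\cdot\mathbf y-s\bigl(b-w(B)\bigr)-2(\mathbf u\cdot\mathbf y)^2-2(sb)^2 .$$
The first term has mean $G_0$. The second vanishes unless $|b-w(B)|\le\beta$. In that case $|\mathbb Es|\le(2/b)(|G_0|+Q/\tau)$, because $\mathbb E\,\mathbf w\cdot\mathbf y=-G_0$. This proves (2).

Inequality (3) follows from $\|\mathbf e\|_1\ge2|b-w(B)|$ and Markov's inequality. For (4), consider the cases $|z'|\ge|z''|$ and $|z'|<|z''|$. □

The next lemma says that tracking a random walk costs either squared error or information. It allows the error to be truncated and a rare event to be ignored.

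**Lemma 4.3.** *Let $J\ge1$ and $0<\varepsilon<\frac14$. There are a bounded random vector $\xi\in\mathbb R^J$ with mean zero and identity covariance, and constants $\Lambda\ge1$ and $\rho>0$, such that the following holds for all $\alpha,\omega>0$ and $0<q<q_0(J,\varepsilon,\alpha,\omega)$.*

*Put $n=\lfloor\Lambda\alpha/\sqrt q\rfloor$ and $\mu_t=\sqrt q(\xi_1+\dots+\xi_t)$, where the $\xi_t$ are copies of $\xi$. Let $O_1,\dots,O_n$ be observations such that $\xi_{t+1}$ is independent of $(\xi_{\le t},O_{\le t})$. Let $\hat\mu_t$ be a function of $O_{<t}$, and let $E$ be any event of probability at least $1-\rho$. Define*
$$D_t=\mathbb E\bigl[\min\{\|\mu_t-\hat\mu_t\|_2^2,\omega^2\}\mathbf 1_E\bigr],\qquad I_t=I(\mu_t;O_t\mid O_{<t}).$$
*Then*
$$\sum_{t=1}^n\bigl(D_t/\alpha+2\alpha I_t\bigr)\ge(2-8\varepsilon)Jn\sqrt q .$$

**Proof.** Let $\xi$ be a Gaussian vector conditioned on a large ball and rescaled, so that $\mathrm e^{2H(\xi)/J}\ge2\pi\mathrm e(1-\varepsilon)$. Choose $\Lambda$ with $\ln(1+2\Lambda/\varepsilon)\le\varepsilon\Lambda$. We may assume that every $I_t$ is finite. Put
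$$v_t=\frac{\mathrm e^{2H(\mu_t\mid O_{<t})/J}}{2\pi\mathrm e}\le tq,\qquad \nu=\varepsilon\alpha\sqrt q .$$
For small $q$ we have $\varepsilon/\Lambda\le\nu/(nq)\le2\varepsilon/\Lambda$.

We first show that, for a suitable $\rho$,
$$v_t\le D_t/J+\nu\qquad(t\le n).\tag{5}$$
This is clear if $D_t\ge Jnq$. Otherwise the event $E'=E\cap\{\|\mu_t-\hat\mu_t\|_2\le\omega\}$ fails with probability at most $\rho+Jnq/\omega^2$. This is at most $2\rho$ for small $q$, since $nq\to0$.

Put $a=D_t/J+\nu/2$, so that $\varepsilon/(2\Lambda)\le a/(nq)\le2$. Let $f$ be the density of the Gaussian mixture $(1-\rho)\mathcal N(\hat\mu_t,aI)+\rho\,\mathcal N(0,nqI)$. Gibbs' inequality gives $H(\mu_t\mid O_{<t})\le-\mathbb E\ln f(\mu_t)$. Keeping the first component on $E'$ and the second off $E'$, we get
$$H(\mu_t\mid O_{<t})\le\frac J2\ln(2\pi\mathrm ea)-\ln(1-\rho)+2\rho\ln\frac1\rho+\rho J\ln\frac{2\Lambda}\varepsilon+\frac{\sqrt{2\rho\,\mathbb E\|\mu_t\|_2^4}}{2nq}.$$
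Since $\mathbb E\|\mu_t\|_2^4\le C_\xi(nq)^2$, all terms after the first tend to zero with $\rho$, uniformly in $t,\alpha,\omega,q$. For small $\rho$ we thus have $v_t\le a+\nu/2$, which is (5).

Next, the entropy power inequality gives $v_{t+1}\ge v_t\mathrm e^{-2I_t/J}+(1-\varepsilon)q$, where an extra independent step is used for $t=n$. Since $q/\nu\to0$,
$$\ln\frac{v_{t+1}+\nu}{v_t+\nu}\ge-\frac{2I_t}J+\ln\Bigl(1+\frac{(1-\varepsilon)q}{v_t+\nu}\Bigr)\ge-\frac{2I_t}J+\frac{(1-2\varepsilon)q}{v_t+\nu}.$$
The left sides sum to at most $\ln(1+2\Lambda/\varepsilon)\le\varepsilon\Lambda$. Together with (5), this yields
$$\frac1J\sum_t\Bigl(\frac{D_t}\alpha+2\alpha I_t\Bigr)\ge\sum_t\Bigl(\frac{v_t+\nu}\alpha+\frac{(1-2\varepsilon)\alpha q}{v_t+\nu}\Bigr)-\frac{2n\nu}\alpha-\varepsilon\Lambda\alpha .$$
Each summand on the right is at least $(2-4\varepsilon)\sqrt q$. Each of the two subtracted terms is at most $2\varepsilon n\sqrt q$. □

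We can now prove the main result.

**Theorem 4.4.** *For every $0<r<1$,*
$$\lim_{N\to\infty}\liminf_{T\to\infty}\frac{R_{\rm loc}(N,T,r)}{\sqrt{T\ln N}}=\lim_{N\to\infty}\limsup_{T\to\infty}\frac{R_{\rm loc}(N,T,r)}{\sqrt{T\ln N}}=\frac{1-r}{\sqrt{2r}} .$$
*For every $\lambda\in[0,1]$, this value is attained by $\mathrm{LF}_\lambda(\delta)$ with δ as in Theorem 4.1.*

**Proof.** The value equals $\sqrt2\,\sigma$, so Theorem 4.1(i) gives the upper bound. For the lower bound fix a small $\varepsilon>0$. The constants in $O(\varepsilon)$ below are absolute.

Put $K=\lceil1/\varepsilon\rceil$ and take $\xi,\Lambda,\rho$ from Lemma 4.3 with $J=K-1$. We identify $\mathbb R^J$ isometrically with the vectors in $\mathbb R^K$ whose coordinates sum to zero. The remaining parameters are chosen in the order
$$(\ell,k),\ \theta,\ \tau,\ \beta,\ \kappa,\ \gamma,\ N,\ T .$$
Here $\ell,\kappa,N,T$ are large and $\theta,\tau,\beta,\gamma$ are small, each in terms of $r$, $\varepsilon$ and the earlier ones. Put
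$$q=\frac{2(1-3\varepsilon)\ln N}T,\qquad\alpha=\frac\sigma\kappa,\qquad\omega=\frac\theta{2\kappa},\qquad n=\Bigl\lfloor\frac{\Lambda\alpha}{\sqrt q}\Bigr\rfloor .$$
Divide time into $\lfloor T/n\rfloor$ phases of $n$ days, and set $\mathbf x=\mathbf 1$ on the remaining days. Fix any local algorithm.

*Step 1: the target.* Form $\lfloor(N-1)/\ell\rfloor$ groups of $\ell$ stocks. The remaining stocks form $B$ and share the constant mass $b=\varepsilon$ equally. Initially the other stocks have equal weights. Stocks in the same group $j$ will always have a common weight $M_j$.

At the start of a phase, sort the groups with $M_j\le\gamma$ into the classes $(\gamma(1+\varepsilon)^{-i-1},\gamma(1+\varepsilon)^{-i}]$, $i\ge0$. In each class form as many disjoint $K$-tuples as possible, and call them *matches*. Let $M$ denote the smallest starting weight in a match. On day $t$ of the phase, the weights of its groups are their starting weights plus $M\mu_t$, where $\mu_t$ is a walk as in Lemma 4.3. Different matches and phases use independent walks, and unmatched groups do not move. Let $\mathbf u$ be the last target.

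For large $\kappa$ we have $\|\mu_t\|_2\le\Lambda\alpha\sup\|\xi\|_2\le\varepsilon$. So the target is a martingale of positive portfolios, and $M_j\le2\gamma$ at all times.

In one phase a weight is multiplied by $1+\zeta$, where $|\zeta|\le\varepsilon$ and, conditionally on the past, $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le nq$. Taylor's formula gives
$$\mathbb E(1+\zeta)^{1+\varepsilon}\le\exp\frac{\varepsilon(1+\varepsilon)nq}{2(1-\varepsilon)} .$$
Since $(1+\varepsilon)(1-3\varepsilon)\le(1-\varepsilon)^2$, at the start of every phase
$$\mathbb E\sum_{i\notin B}m_i^{1+\varepsilon}\le(2/N)^\varepsilon N^{\varepsilon-\varepsilon^2}.$$
Hence the expected mass of the groups with $M_j>\gamma$ is at most $(2/\gamma)^\varepsilon N^{-\varepsilon^2}\le\varepsilon$. The other unmatched groups have mass at most $K\ell\gamma(1+\varepsilon)/\varepsilon\le\varepsilon$. Therefore, in every phase,
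$$W:=\sum_{\text{matches}}\ell JM\quad\text{satisfies}\quad W\le1,\qquad\mathbb EW\ge1-O(\varepsilon).\tag{6}$$

*Step 2: the market.* Let $c_i$ be $\kappa e_i/m_i$ clipped to $[-\theta,\theta]$. Put $d_i=c_i-\mathbf m\cdot\mathbf c$ and
$$G=\sum_ie_ic_i=\sum_i\min\{\kappa e_i^2/m_i,\ \theta|e_i|\}.$$
Then
$$|d_i|\le2\theta,\qquad\mathbf m\cdot\mathbf d=0,\qquad\mathbf e\cdot\mathbf d=G,\qquad\sum_im_id_i^2\le\sum_im_ic_i^2\le\kappa G.\tag{7}$$

Let $3\le k\le\ell-3$, $p_0=r+(1-r)k/\ell$ and $h=(1-r)/p_0$, and require $2\ell\theta\le h$. For each group take a circle of length $\ell$, cut into one unit cell per stock. Draw a uniform point $U$ on it, independently for different groups. Let $F_i$ be the length of the part of cell $i$ covered by the arc $[U,\,U+k+\ell d_i/h]$. Set
$$y_i=h(F_i-k/\ell)\quad(i\notin B),\qquad y_i=d_i\quad(i\in B),$$
and define $\mathbf x$ by (1). Then $\mathbb E\mathbf y=\mathbf d$ and $|y_i|\le h$.

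Outside $B$ we have $x_i=r+(1-r)F_i$. Some $F_i$ equals 1, because all arcs of a group contain $[U,U+2]$. In $B$ we have $|x_i/p_0-1|\le2\theta+2\tau/\varepsilon$. Thus $\mathbf x\in\mathcal X_r$ for small $\theta$ and $\tau$.

The variable $F_i$ has density $2/\ell$ on $(0,1)$. It has atoms of mass $(k-1)/\ell+d_i/h$ at 1 and $(\ell-k-1)/\ell-d_i/h$ at 0. As $d_i\to0$, the relative entropy of this law from the law with $d_i=0$ is asymptotic to
$$\frac{d_i^2}{2h^2}\Bigl(\frac\ell{k-1}+\frac\ell{\ell-k-1}\Bigr).$$
As $\ell\to\infty$ with $k/\ell\to r/(1+r)$, the coefficient of $d_i^2$ tends to $1/(2\sigma^2)$. We choose $\ell,k$ and then $\theta$ so that this relative entropy is always at most
$$(1+\varepsilon)\,d_i^2/(2\sigma^2).\tag{8}$$

If $\mathbf d=0$, the $F_i$ of a group sum to exactly $k$. In general each $F_i$ differs from its value at $\mathbf d=0$ by at most $\ell|d_i|/h$. So the sum $Y_j$ of the $y_i$ over group $j$ satisfies
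$$|Y_j|\le\ell\sum_{i\in\text{group }j}|d_i|,\qquad\sum_jM_jY_j^2\le\ell^3\kappa G.\tag{9}$$

*Step 3: one day.* Condition on the state. The groups are independent and $\mathbb E\,\mathbf m\cdot\mathbf y=0$, so (9) gives $\mathbb E(\mathbf m\cdot\mathbf y)^2\le2\gamma\ell^3\kappa G$.

Now fix $\mathbf y$ as well. A future step of a match changes $\sum_jM_jY_j$ by an amount with conditional variance at most $M^2q\sum_{j\in\text{match}}Y_j^2$. It changes each $M_j$ of the match with conditional variance $M^2q(1-1/K)\ge M^2q/2$. The terminal value of $M_j$ lies in $[0,2\gamma]$, so its variance is at most $2\gamma M_j$. Summing the martingale increments gives
$$\mathbb E\bigl((\mathbf u-\mathbf m)\cdot\mathbf y\bigr)^2\le4\gamma\,\mathbb E\sum_jM_jY_j^2 .$$
Hence $\mathbb E(\mathbf u\cdot\mathbf y)^2\le6\gamma\ell^3\kappa G$. Also $|\mathbf u\cdot\mathbf y|\le2\ell\theta$, so Lemma 4.2 applies with $G_0=G$.

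Write $\mathbf e=\mathbf e'+\mathbf e''$, where $\mathbf e'$ consists of the unclipped coordinates. Then
$$\|\mathbf e'\|_1^2\le G/\kappa,\qquad\|\mathbf e'\|_1\le\theta/\kappa,\qquad\|\mathbf e''\|_1\le G/\theta .$$
Apply (4) with $z'=(\mathbf m-\mathbf e')\cdot\mathbf y$. For large $\kappa$ and then small $\gamma$,
$$Q\le\bigl(16\gamma\ell^3\kappa+8h^2/\kappa+2\tau h/\theta\bigr)G\le3\tau hG/\theta .$$
By (2) and the order in which the parameters are chosen,
$$\mathbb E\ln\frac{\mathbf u\cdot\mathbf x}{\mathbf w\cdot\mathbf x}\ge\Bigl(1-\frac{2\beta}\varepsilon\Bigl(1+\frac{3h}\theta\Bigr)-12\gamma\ell^3\kappa-\frac{24\tau h}\theta\Bigr)G\ge(1-\varepsilon)G.\tag{10}$$
For $\kappa\ge\theta/\beta$, the inequality $\|\mathbf e\|_1>2\beta$ implies $G\ge\theta\beta$. Thus (3) gives
$$\mathbb P(\text{alarm})\le C_0G,\qquad C_0=\frac1{\theta\beta}+\frac{3h}{\theta\tau}.\tag{11}$$
Note that $C_0$ does not depend on $\kappa$.

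*Step 4: one phase.* Condition on everything before the phase, and let $\Gamma=\mathbb E\sum_{t=1}^nG^t$. We claim that
$$\Gamma\ge(1-O(\varepsilon))\,\sigma n\sqrt q\,W.\tag{12}$$
We may assume $\Gamma\le\sigma n\sqrt q$, which is at most $\Lambda\sigma^2/\kappa$. For large $\kappa$, (11) then shows that the event $E$ of no alarm in the phase has probability at least $1-\rho$.

Split each match into $\ell$ *teams*, each containing one stock from each of its $K$ groups. Fix a team, and let $O_t$ be its price relatives on day $t$. Evaluate the team's scores with every portfolio return in the phase replaced by $p_0$, and normalize them to a probability vector $\varphi$. If they all vanish, take $\varphi$ uniform. Then $\varphi$ is a function of $O_{<t}$. By locality, on $E$ the team's weights are proportional to $\varphi$.

The team's total target mass is constant during the phase. Let $\hat\mu_t$ be the value of $\mu_t$ that would make the team's target proportional to $\varphi$. On $E$,
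$$M(\mu_t-\hat\mu_t)=\mathbf e_{\rm team}-\varphi\sum_{i\in\text{team}}e_i .$$
Suppose no member of the team is clipped. Then $m_i$ and $w_i$ both equal $(1+O(\varepsilon))M$ on the team, so $\varphi_i=(1+O(\varepsilon))/K$. Subtracting the mean does not increase a Euclidean norm, so the right side has norm at most $(1+O(\varepsilon))\|\mathbf e_{\rm team}\|_2$. If instead some member is clipped, it contributes at least $\theta^2m_i/\kappa\ge\kappa M\omega^2$ to $G$. In both cases, on $E$,
$$\sum_{i\in\text{team}}e_ic_i\ge(1-O(\varepsilon))\,\kappa M\min\{\|\mu_t-\hat\mu_t\|_2^2,\omega^2\}.$$
In the notation of Lemma 4.3, this gives
$$\sum_{\text{teams}}MD_t\le(1+O(\varepsilon))\,\mathbb EG^t/\kappa .\tag{13}$$

Given the state, the coordinates of $O_t$ are independent, since they belong to different groups. The information $I_t$ is at most the expected relative entropy of this conditional law from any fixed law. Using (8), (7) and $m_i\ge(1-\varepsilon)M$, we obtain
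$$\sum_{\text{teams}}2MI_t\le(1+O(\varepsilon))\,\kappa\,\mathbb EG^t/\sigma^2 .\tag{14}$$
Apply Lemma 4.3 to each team, multiply by $M$, and sum. Since $\alpha=\sigma/\kappa$, (13) and (14) give
$$(1+O(\varepsilon))\,2\Gamma/\sigma\ge(2-8\varepsilon)\,n\sqrt q\,W,$$
which proves (12).

Finally, $n=O(\sqrt T)$, so the phases cover $T-o(T)$ days. By (6), (10) and (12), the expected regret is at least
$$(1-O(\varepsilon))\,\sigma T\sqrt q=(1-O(\varepsilon))\,\sigma\sqrt{2T\ln N}.$$
No parameter depended on the algorithm, and $\varepsilon$ was arbitrary. □

The next theorem gives up the sharp constant. In exchange it covers small $N$ and all $r$, and it assumes only one autonomous sector.

**Theorem 4.5.** *There is an absolute constant $c>0$ with the following property. Let $0\le r<1$, $S=\min\{|A|,N-|A|\}\ge2$ and $T\ge S^3/(1-r)^2$. Every algorithm in which $A$ is autonomous has regret at least $c\,\Psi(S,T,r)$.*

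**Proof.** Here $c$, $C$ and the constants implied by $\asymp$ are absolute. Let $K_0$ be the largest power of two with $2K_0\le S$. Let $V_0$ be the largest power of two not exceeding $\min\{K_0,1/r\}$, and put $L=1+\log_2(K_0/V_0)$. Then $V_0^3L\le S^3$ and $(1-r)\sqrt{TV_0L}\asymp\Psi(S,T,r)$. Set
$$h=\frac{1-r}{1000},\qquad\theta=\tau=\frac h{50},\qquad\beta=\frac1{4000},$$
$$n=\Bigl\lfloor(1-r)\sqrt{\frac T{V_0L}}\Bigr\rfloor,\qquad P=\Bigl\lfloor\frac T{Ln}\Bigr\rfloor,\qquad\zeta=\frac1{8\sqrt P}.$$
The assumption on $T$ gives $n\ge V_0$, $P\ge1$ and $P\asymp nV_0/h^2$. We use $L$ stages, each with $P$ phases of $n$ days. On the remaining days $\mathbf x=\mathbf 1$.

*Step 1: the target.* Let $B$ be the complement of $A$. Form $2K_0$ disjoint pairs $(a,a')$ with $a\in A$ and $a'\in B$, and divide them equally into $V_0$ blocks. Each block holds an independent knockout tournament among its pairs. In successive stages the total number of matches is $K=K_0,K_0/2,\dots,V_0$. Stocks in the current matches are *live*. All others are *dead* and have target weight 0.

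In a match between $(a_1,a_1')$ and $(a_2,a_2')$, the target is
$$m_{a_1}=\frac{1+\mu}{8K},\qquad m_{a_2}=\frac{1-\mu}{8K},\qquad m_{a_j'}=3m_{a_j}.$$
The parameter $\mu$ starts the stage at 0. At the start of each phase the match draws an independent fair sign $\xi$, and if $|\mu|\le\frac12$ then $\mu$ moves by $\zeta\xi$. Otherwise the match is *frozen*. By Chebyshev's inequality, a match is frozen with probability at most $4P\zeta^2=\frac1{16}$.

At the end of the stage, $\mu$ jumps to $\pm1$ with probabilities $(1\pm\mu)/2$, which selects the winner. Let $\mathbf u$ be the target after the last such jump. The target is a martingale, every block has mass $1/V_0$, $b=\frac34$, and $m_i\le1/K$.

*Step 2: the market.* For live $i$, let $c_i$ be $\kappa e_i$ clipped to $[-\theta,\theta]$, where $\kappa=KV_0/8$. Put $\bar c=\sum_{\rm live}m_ic_i$ and $d_i=c_i-\bar c$. Choose one *active* block uniformly at random, and let $\chi_i$ indicate that $i$ is live and lies in that block.

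Independently in each match, draw $z_{a_1},z_{a_2}\in\{0,1\}$, never both 0, with $\mathbb P(z_a=0)=\frac13-d_a/h$. For a live pair set
$$y_a=h\bigl(V_0\chi_az_a-\tfrac23\bigr),\qquad y_{a'}=\tfrac h3\bigl(V_0\chi_a(1-z_a)-\tfrac13\bigr)+\tfrac13d_a+d_{a'} .$$
For a dead stock set $y_i=-2\theta$. Then $\mathbb Ey_i=d_i$ for live $i$, and $|y_i|\le h(1+V_0\chi_i)$ for all $i$.

Use (1) with $p_0=1/(1+h(V_0-\frac23))$. Some stock in $A$ has $x_a=1$. No stock exceeds 1, because $|s|\le2\theta$ and $\frac{14}3\theta\le h/9$. All entries are at least $(1-h)/(1+hV_0)\ge r$. Thus $\mathbf x\in\mathcal X_r$.

*Step 3: one day.* Condition on the state. Let $\mathbf e'$ consist of the unclipped live coordinates of $\mathbf e$, and put $\mathbf e''=\mathbf e-\mathbf e'$. Define
$$G=\kappa\|\mathbf e'\|_2^2+\theta\|\mathbf e''\|_1=\sum_{\rm live}e_ic_i+\theta\,w(\text{dead}).$$
Then $\sum_{\rm live}c_i^2\le\kappa G$. Also $G_0=\sum_{\rm live}e_ic_i+(2\theta-\bar c)\,w(\text{dead})$ lies in $[G,3G]$.

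For every live pair, $y_a+3y_{a'}=h(V_0\chi_a-1)+d_a+3d_{a'}$. Since the blocks have equal mass, it follows that $\mathbf m\cdot\mathbf y=0$ and $\mathbf u\cdot\mathbf y=\sum_{\rm live}u_ic_i-\bar c$. In particular $|\mathbf u\cdot\mathbf y|\le2\theta$. The tournaments are independent, and a pair wins with probability $V_0$ times its current mass. Hence
$$\mathbb E(\mathbf u\cdot\mathbf y)^2\le\frac1{V_0}\sum_{\rm live}m_ic_i^2\le\frac G8 .$$

There are $4K$ live stocks, with $4K/V_0$ in each block. The Cauchy–Schwarz inequality gives $\mathbb E(\mathbf e'\cdot\mathbf y)^2\le16h^2K\|\mathbf e'\|_2^2$. Moreover $\mathbb E|\mathbf e''\cdot\mathbf y|\le2h\|\mathbf e''\|_1$. By (4), $Q\le4hG$. If $\|\mathbf e\|_1>2\beta$, then $G\ge\min\{\kappa\beta^2/(4K),\theta\beta\}\ge ch$. Lemma 4.2 now yields
$$\mathbb E\ln\frac{\mathbf u\cdot\mathbf x}{\mathbf w\cdot\mathbf x}\ge\frac G2,\qquad\mathbb P(\text{alarm})\le\frac{CG}h.\tag{15}$$

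The vector $\mathbf x_A$ is determined by the active block and its variables $z_a$. Bound the relative entropy of each match by its chi-square divergence. The relative entropy of the law of $\mathbf x_A$ from its law at $\mathbf d=0$ is then at most
$$\frac9{V_0h^2}\sum_{\text{live }a\in A}d_a^2\le\frac{54\kappa G}{V_0h^2}\le\frac{7KG}{h^2}.\tag{16}$$

*Step 4: one phase.* Let $\Gamma$ be the unconditional expectation of the sum of $G$ over a phase. We show that $\Gamma\ge ch^2$.

Suppose $\Gamma\le c_1h^2$, with $c_1$ a small absolute constant. By (15), an alarm occurs in the phase with probability at most $\frac1{10}$. Let $O$ consist of everything before the phase together with the vectors $\mathbf x_A$ of the phase. By (16) and the chain rule, $O$ carries at most $K/50$ nats of information about the $K$ fresh signs.

By Fano's and Pinsker's inequalities, a guess of a fair sign with error probability $\epsilon$ carries at least $2(\frac12-\epsilon)^2$ nats about it. The signs are independent, so any guesses based on $O$ make at least $0.4K$ errors in expectation.

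Fix a day of the phase and an unfrozen match. Around the two possible values of $(m_{a_1},m_{a_2})$ take open squares of half-width $\zeta/(8K)$. A point of one square is incomparable with every point of the other. By autonomy, the values of $(w_{a_1},w_{a_2})$ compatible with a given record of $A$ meet at most one square. Guess the sign of that square, or $+1$ if there is none, using the record in which all portfolio returns of the phase equal $p_0$. For frozen matches guess $+1$.

If there is no alarm, a wrong guess in an unfrozen match implies $\max\{|e_{a_1}|,|e_{a_2}|\}\ge\zeta/(8K)$. On each day this holds for at least $(0.4-0.1-\frac1{16})K\ge K/5$ matches in expectation. Therefore
$$\Gamma\ge\frac{nK}5\min\Bigl\{\frac{\kappa\zeta^2}{64K^2},\frac{\theta\zeta}{8K}\Bigr\}\ge c\min\Bigl\{\frac{nV_0}P,\frac{nh}{\sqrt P}\Bigr\}\ge ch^2,$$
where the last step uses $P\asymp nV_0/h^2$ and $n\ge V_0$.

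Thus $\Gamma\ge ch^2$ in every phase. By (15), the expected regret is at least $cLPh^2\asymp(1-r)\sqrt{TV_0L}$. □

**Corollary 4.6.** *Let $0\le r<1$.*

*(i) For $N\ge4$ and $T\ge N^3/(1-r)^2$, we have $R_{\rm loc}(N,T,r)\asymp\Psi(N,T,r)$ with absolute constants. In particular, $R_{\rm loc}(N,T,0)\asymp\sqrt{NT}$ for $T\ge N^3$.*

*(ii) For fixed $N$ and $r$, regret $o(\sqrt T)$ is possible with $A$ autonomous if and only if $|A|\le1$ or $|A|\ge N-1$. In that case regret $(N-1)\ln(T+1)$ is possible.*

**Proof.** For (i), combine Theorem 4.1(ii) with Theorem 4.5 for $|A|=\lfloor N/2\rfloor$.

In (ii), necessity follows from Theorem 4.5. For sufficiency use UP. A sector with at most one stock is always autonomous. If at most one stock lies outside $A$, the record of $A$ determines the whole history by induction: the weights of UP are positive, so $p^t$ reveals the missing price relative. □

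**Remark.** Both lower bound proofs treat the whole history before the current phase as known, and their phases last at most $\sqrt T$ days. Theorems 4.4 and 4.5 therefore remain true if the records also include all price relatives that are at least $\sqrt T$ days old.

## 5. Numerical analysis

Table 1 evaluates the coefficient of $\sqrt{T\ln N}$ in the bound of [3,4] and in Theorem 4.4.

**Table 1.** Coefficient of $\sqrt{T\ln N}$.

| $r$ | Bound of [3,4], $1/(r\sqrt2)$ | Local minimax value, $(1-r)/\sqrt{2r}$ |
|---|---|---|
| 0.1 | 7.071 | 2.012 |
| 0.5 | 1.414 | 0.500 |
| 0.8 | 0.884 | 0.158 |
| 0.9 | 0.786 | 0.075 |

The experiments in [4] found almost no difference between the left, middle and right points of the interval. Theorem 4.4 is a worst-case counterpart of that observation, since the three choices share the same optimal leading term. The last column is a limiting value, and we make no claim about performance on market data.

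## 6. Conclusions

We have determined the cost of learning a portfolio stock by stock. For fixed $0<r<1$, as $T\to\infty$ and then $N\to\infty$, the one-step rule $\mathrm{LF}_\lambda(\delta)$ has the best leading constant among all deterministic local algorithms, however much of each stock's record they use. For $N\ge4$ and $T\ge N^3/(1-r)^2$, the optimal order is $\Psi(N,T,r)$ for every $r\in[0,1)$. Logarithmic regret requires outside information to affect the allocation within every sector that contains at least two stocks and omits at least two.

Several questions remain. We have not determined the local minimax regret for two or three stocks or for short horizons, nor the sharp constant for $r=0$. Our hard markets are built from the algorithm's own portfolios, so the bounds do not cover randomized algorithms facing a sequence fixed in advance, or independent and identically distributed returns.
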